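\documentclass[a4paper,10pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,mathrsfs,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{{\it Example}}

\newcommand{\X}{\mathsf X}
\newcommand{\Pone}{\mathscr P_1(\mathsf X)}
\newcommand{\Pp}{\mathscr P_p(\mathsf X)}
\newcommand{\Lip}{\mathscr L(\mathsf X)}

\title{A finite-dimensional proof of the Fenchel-Moreau-Rockafellar theorem
on the Kantorovich-Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By taking one supporting hyperplane on a finite-dimensional simplex, and using
its coefficients as the heights of finitely many cones, we give an elementary
proof of the theorem of Laschos, Obermayer, Shen and Stannat that a proper,
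convex, lower semicontinuous function on the Wasserstein-1 space equals its
second conjugate with respect to Lipschitz functions. The proof uses no
infinite-dimensional separation theorem, no transport duality and no
compactness. The Kantorovich-Rubinstein formula comes out as a special case.
Finally, the same argument applies to the Wasserstein-$p$ spaces, and shows
that one explicit countable family of test functions is sufficient.
\end{abstract}

\section{Introduction}

Conjugate duality describes a convex function through the affine functions
below it. For functions of a probability measure it lies behind variational
formulas and transportation inequalities, and \citet{LOSS} used it to
represent the value functions of partially observable Markov decision
processes (POMDPs). In this paper we give a simpler proof of their duality
theorem.

Let $(\X,d)$ be a Polish space, let $(\Pone,W_1)$ be its Wasserstein-1 space,
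and write $\Lip$ for the real Lipschitz functions on $\X$. The
\emph{conjugate} and the \emph{second conjugate} of a function $\phi$ on
$\Pone$ are
\[
 \rho(f):=\sup_{\mu\in\Pone}\left(\int f\,d\mu-\phi(\mu)\right),
 \qquad
 \phi^c(\mu):=\sup_{f\in\Lip}\left(\int f\,d\mu-\rho(f)\right).
\]

\begin{theorem}[{\citealp[Theorem 1.1]{LOSS}}]\label{th:main}
If $\phi:\Pone\to(-\infty,+\infty]$ is convex, lower semicontinuous with
respect to $W_1$, and not identically $+\infty$, then $\phi^c=\phi$.
\end{theorem}

The original proof starts from the Kantorovich-Rubinstein formula, the
description of the dual of the Arens-Eells space, and the minimum norm duality
theorem. From these it derives separation theorems, first for finitely
supported measures and then on $\Pone\times\mathbb R$, and it ends with a case
analysis of vertical and non-vertical hyperplanes.

The shortest earlier route that we know of comes from weak optimal transport
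(see \citealp{GRST}, and the proof of Theorem 3.1 in \citealp{BBP}). One
extends $\phi$ by $+\infty$ to the signed measures, gives them the weak
topology of a class of test functions, and quotes the Fenchel-Moreau theorem
for locally convex spaces. To obtain Theorem \ref{th:main} in this way, one
must also know that $\Pone$ is closed for the topology generated by $\Lip$, and
that this topology agrees on $\Pone$ with that of $W_1$
\citep[cf.][Theorem 6.9]{Villani}. Alternatively, one can use the
Kantorovich-Rubinstein formula and the completeness of $W_1$ to identify
$\Pone$ with a closed convex subset of the Arens-Eells space
\citep[see][Section 1]{APS}, and quote the Fenchel-Moreau theorem there. Both
routes rest on the infinite-dimensional duality theorem, together with a
substantial theorem about $W_1$.

We are going to show that neither ingredient is needed. The dual function can
be written down as a maximum of finitely many cones,
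\begin{equation}\label{eq:cones}
 f(x)=\max_{1\le i\le n}\big(a_i-L\,d(x,x_i)\big),
\end{equation}
where the heights $a_i$ are the coefficients of a supporting hyperplane of a
convex function of $n$ weights. The main observation is that the inequality
$\int f\,d\mu\le\phi(\mu)$, for an \emph{arbitrary} $\mu$, follows from the
finite-dimensional one by moving each point $x$ to the $x_i$ that attains the
maximum in \eqref{eq:cones}. Apart from basic integration theory, we take for
granted only that the Wasserstein distances are metrics. Even the
finite-dimensional supporting hyperplane is proved, in the Appendix.

The separate devices are classical. Formula \eqref{eq:cones} is the extension
formula of \citet{McShane}, or a $c$-transform. The sets on which one cone
attains the maximum are the Laguerre cells of semi-discrete transport
\citep{AHA,LS}. Passing from finite supports to general measures by
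$c$-transforms is a familiar way to prove Kantorovich duality. Lemma
\ref{lm:bound} is the standard estimate behind Lipschitz (Pasch-Hausdorff)
regularization, and the infimal convolution with $W_1$ in \eqref{eq:g} was
studied, for $f$-divergences on compact spaces and by means of
Fenchel-Rockafellar duality, by \citet{Terjek}. Our contribution is to combine
these devices into a direct proof of Theorem \ref{th:main}, which we have not
found in the literature.

Since no norm is involved, the argument also covers the Wasserstein-$p$ spaces
$(\Pp,W_p)$. Fix a countable dense set $\mathsf Z\subset\X$, and let
$\mathscr C_p$ be the countable family of functions
\[
 x\mapsto\max_{1\le i\le n}\big(a_i-L\,d(x,x_i)^p\big),
 \qquad n,L\in\mathbb N,\quad a_i\in\mathbb Q,\quad x_i\in\mathsf Z.
\]

\begin{theorem}\label{th:p}
Let $1\le p<\infty$. If $\phi:\Pp\to(-\infty,+\infty]$ is convex, lower
semicontinuous with respect to $W_p$, and not identically $+\infty$, then for
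every $\mu_0\in\Pp$,
\[
 \phi(\mu_0)=\sup\left\{\int f\,d\mu_0\ \middle|\ f\in\mathscr C_p,\
 \int f\,d\mu\le\phi(\mu),\ \forall\mu\in\Pp\right\}.
\]
\end{theorem}

The case $p>1$ was raised as a problem in \citet[Section 2.3]{LOSS}. With all
continuous functions of $p$-growth as test functions, it already follows from
the argument of \citet{BBP}, so what Theorem \ref{th:p} adds is the explicit
family and the elementary proof. For $p=1$ it contains the representation of
$\phi$ by its acceptance set $\{f\mid\rho(f)\le0\}$, which is the form of the
duality that \citet{LOSS} apply to POMDPs.

\paragraph{Preliminaries}
The set $\Pp$ consists of the Borel probability measures $\mu$ on $\X$ for
which $d(\cdot,z)^p$ is integrable for one, and hence every, $z\in\X$. A
\emph{coupling} of $\mu$ and $\nu$ is a probability measure $\pi$ on
$\X\times\X$ with these marginals, and the metric $W_p$ is given by
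\[
 W_p(\mu,\nu)^p:=\inf\left\{\int d(x,y)^p\,d\pi\ \middle|\
 \pi\text{ is a coupling of $\mu$ and $\nu$}\right\}.
\]
Convexity always refers to mixtures $(1-t)\mu+t\nu$. We write
$\Delta_n:=\{s\in[0,1]^n\mid\sum_i s_i=1\}$.

\section{Conjugate duality on the Wasserstein-1 space}

\subsection{The Wasserstein-1 distance and the simplex}

We begin with three direct consequences of the definition of $W_1$.

\begin{proposition}\label{prop:W}
\begin{enumerate}[(i)]
\item $W_1$ is jointly convex in its two arguments.
\item For $\mu\in\Pone$, points $x_1,\dots,x_n$ and a Borel partition
$\mathsf A_1,\dots,\mathsf A_n$ of $\X$,
\[
 W_1\Big(\mu,\sum_i\mu(\mathsf A_i)\delta_{x_i}\Big)
 \le\sum_i\int_{\mathsf A_i}d(x,x_i)\,d\mu.
\]
\item The probability measures supported on finite subsets of $\mathsf Z$ are
dense in $\Pone$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A mixture of couplings is a coupling of the corresponding mixtures.
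(ii) Use the coupling that sends each $x\in\mathsf A_i$ to $x_i$.
(iii) Write $\mathsf Z=\{z_1,z_2,\dots\}$ and send each $x$ to the first of its
nearest points among $z_1,\dots,z_n$. The bound in (ii) becomes
$\int\min_{i\le n}d(x,z_i)\,d\mu$, which tends to $0$ by dominated convergence.
\end{proof}

We also use the following textbook fact \citep[Theorem 23.4]{Rockafellar}. Its
short proof is recalled in the Appendix.

\begin{lemma}\label{lm:simplex}
Let $g:\Delta_n\to\mathbb R$ be convex, and let $q\in\Delta_n$ have strictly
positive coordinates. Then there is $a\in\mathbb R^n$ such that
$\sum_i a_is_i\le g(s)$ for all $s\in\Delta_n$, with equality at $s=q$.
\end{lemma}

\subsection{Separation by finitely many cones}

The next result is the core of the proof.

\begin{theorem}\label{th:sep}
Let $\phi:\Pone\to(-\infty,+\infty]$ be convex and not identically $+\infty$.
Suppose that $\mu_0\in\Pone$, $r\in\mathbb R$ and $L>0$ satisfy
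\begin{equation}\label{eq:bound}
 \phi(\mu)\ge r-L\,W_1(\mu,\mu_0),\qquad\forall\mu\in\Pone.
\end{equation}
Then, for every $\epsilon>0$, there is an $L$-Lipschitz function $f$ of the
form \eqref{eq:cones} such that
\[
 \int f\,d\mu\le\phi(\mu),\quad\forall\mu\in\Pone,
 \qquad\text{and}\qquad
 \int f\,d\mu_0\ge r-2L\epsilon.
\]
\end{theorem}

\begin{proof}
Step 1. By Proposition \ref{prop:W}(iii), choose distinct points
$x_1,\dots,x_n\in\mathsf Z$ and strictly positive weights $q\in\Delta_n$ with
$W_1(\mu_0,\nu_q)<\epsilon$, where $\nu_s:=\sum_i s_i\delta_{x_i}$. Define
\begin{equation}\label{eq:g}
 g(s):=\inf_{\mu\in\Pone}\big(\phi(\mu)+L\,W_1(\mu,\nu_s)\big),
 \qquad s\in\Delta_n.
\end{equation}
We have $g<+\infty$ because $\phi$ is finite somewhere, while \eqref{eq:bound}
and the triangle inequality give
\begin{equation}\label{eq:glower}
 g(s)\ge r-L\,W_1(\mu_0,\nu_s).
\end{equation}
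The expression minimized in \eqref{eq:g} is jointly convex in $(\mu,s)$ by
Proposition \ref{prop:W}(i), so $g$ is convex. Let $a$ be the vector given by
Lemma \ref{lm:simplex}, and define $f$ by \eqref{eq:cones}. As a finite
maximum of $L$-Lipschitz functions, $f$ is $L$-Lipschitz.

Step 2. Let $\mathsf A_i$ be the Borel set of those $x$ for which $i$ is the
first index attaining the maximum in \eqref{eq:cones}. Given $\mu\in\Pone$,
put $s_i:=\mu(\mathsf A_i)$. Then
\[
 \int f\,d\mu
 =\sum_i a_is_i-L\sum_i\int_{\mathsf A_i}d(x,x_i)\,d\mu
 \le g(s)-L\,W_1(\mu,\nu_s)
 \le\phi(\mu).
\]
The first inequality uses the choice of $a$ and Proposition \ref{prop:W}(ii),
and the second is the definition of $g$.

Step 3. Take a coupling $\pi$ of $\mu_0$ and $\nu_q$ with
$\int d(x,y)\,d\pi<\epsilon$. When $y=x_i$ we have $f(x)\ge a_i-L\,d(x,y)$.
Integrating against $\pi$ and using \eqref{eq:glower}, we obtain
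\[
 \int f\,d\mu_0\ge\sum_i a_iq_i-L\epsilon=g(q)-L\epsilon\ge r-2L\epsilon.
 \qedhere
\]
\end{proof}

\subsection{Proof of the duality theorem}

It remains to see that lower semicontinuity supplies the hypothesis
\eqref{eq:bound}. This is immediate if $\phi$ is bounded below, and convexity
takes care of the general case.

\begin{lemma}\label{lm:bound}
Let $\phi$ be as in Theorem \ref{th:main}. For every $\mu_0\in\Pone$ and every
real $r<\phi(\mu_0)$, there is $L>0$ for which \eqref{eq:bound} holds.
\end{lemma}

\begin{proof}
Fix $\sigma$ with $\phi(\sigma)\in\mathbb R$. By lower semicontinuity there is
$\delta>0$ such that $\phi>r$ on the closed $\delta$-ball around $\mu_0$, and
$\phi>\phi(\sigma)-1$ on the closed $\delta$-ball around $\sigma$. Given
$\mu$, put $t:=\delta/(\delta+W_1(\mu,\sigma))\in(0,1]$. By Proposition
\ref{prop:W}(i), the measure $(1-t)\sigma+t\mu$ lies in the second ball, so
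$\phi(\sigma)-1\le(1-t)\phi(\sigma)+t\phi(\mu)$. Therefore
\begin{equation}\label{eq:growth}
 \phi(\mu)\ge\phi(\sigma)-1-\frac{W_1(\mu,\sigma)}{\delta}
 \ge r-C-\frac{W_1(\mu,\mu_0)}{\delta},
\end{equation}
where $C:=|r-\phi(\sigma)|+1+W_1(\mu_0,\sigma)/\delta$. Take
$L:=(C+1)/\delta$. Then \eqref{eq:bound} follows from \eqref{eq:growth} when
$W_1(\mu,\mu_0)>\delta$, and from $\phi(\mu)>r$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The inequality $\phi^c\le\phi$ is immediate from the definition of $\rho$. For
the converse, fix $\mu_0$, a real $r<\phi(\mu_0)$, and $L$ as in Lemma
\ref{lm:bound}. For each $\epsilon>0$, Theorem \ref{th:sep} gives $f\in\Lip$
with $\rho(f)\le0$ and $\int f\,d\mu_0\ge r-2L\epsilon$. Hence
$\phi^c(\mu_0)\ge r-2L\epsilon$. Letting $\epsilon\downarrow0$ and then
$r\uparrow\phi(\mu_0)$, we get $\phi^c(\mu_0)\ge\phi(\mu_0)$, whether or not
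$\phi(\mu_0)$ is finite.
\end{proof}

We close the section by recovering the formula from which the original proof
starts.

\begin{example}
Fix $\mu_0,\xi\in\Pone$. The convex function $\phi:=W_1(\cdot,\xi)$ satisfies
\eqref{eq:bound} with $L=1$ and $r=W_1(\mu_0,\xi)$. Theorem \ref{th:sep} gives
a $1$-Lipschitz $f$ with $\int f\,d\xi\le0$ and
$\int f\,d\mu_0\ge r-2\epsilon$. This proves ``$\le$'' in the
Kantorovich-Rubinstein formula
\[
 W_1(\mu_0,\xi)=\sup_{f\ 1\text{-Lipschitz}}
 \left(\int f\,d\mu_0-\int f\,d\xi\right),
\]
and ``$\ge$'' follows by integrating $f(x)-f(y)\le d(x,y)$ against a coupling.
\end{example}

\section{The Wasserstein-$p$ space}

The only change for $p>1$ is a constant in the triangle inequality.

\begin{proof}[Proof of Theorem \ref{th:p}]
The inequality ``$\ge$'' is clear. For the converse, put $T:=W_p^p$ and
$\kappa:=2^{p-1}$. Proposition \ref{prop:W} holds, with the same proof, when
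$\Pone$, $W_1$ and $d$ are replaced by $\Pp$, $T$ and $d^p$. Moreover,
\begin{equation}\label{eq:quasi}
 T(\mu,\nu)\le\kappa\big(T(\mu,\xi)+T(\xi,\nu)\big),
 \qquad\forall\mu,\nu,\xi\in\Pp.
\end{equation}

Fix a real $r<\phi(\mu_0)$, and follow the proof of Lemma \ref{lm:bound} with
the balls $\{T(\cdot,\mu_0)\le\delta\}$ and $\{T(\cdot,\sigma)\le\delta\}$. By
\eqref{eq:quasi}, the estimate \eqref{eq:growth} becomes
\[
 \phi(\mu)\ge\phi(\sigma)-1-\frac{T(\mu,\sigma)}{\delta}
 \ge r-C-\frac{\kappa\,T(\mu,\mu_0)}{\delta},
\]
with $C:=|r-\phi(\sigma)|+1+\kappa T(\mu_0,\sigma)/\delta$. As before, it
follows that $\phi\ge r-K\,T(\cdot,\mu_0)$ for $K:=(C+\kappa)/\delta$. Choose
an integer $L\ge\kappa K$. Using \eqref{eq:quasi} once more, we get
\[
 \phi(\mu)+L\,T(\mu,\nu)\ge r-L\,T(\mu_0,\nu),\qquad\forall\mu,\nu\in\Pp.
\]
This gives \eqref{eq:glower} for $T$, and that was the only place where
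\eqref{eq:bound} and the triangle inequality for $W_1$ entered the proof of
Theorem \ref{th:sep}. The Lipschitz property of $f$ was not used in Steps 2
and 3. Hence the same three steps produce
$f(x)=\max_i(a_i-L\,d(x,x_i)^p)$, with $x_i\in\mathsf Z$, such that
$\int f\,d\mu\le\phi(\mu)$ on $\Pp$ and $\int f\,d\mu_0\ge r-2L\epsilon$.

Finally, lower each $a_i$ by at most $\epsilon$ to make it rational. The new
function belongs to $\mathscr C_p$, still satisfies the first inequality, and
loses at most $\epsilon$ in the second. Let $\epsilon\downarrow0$ and then
$r\uparrow\phi(\mu_0)$.
\end{proof}

\section{Appendix}

For completeness we recall the classical construction of a supporting
hyperplane, one coordinate at a time.

\begin{proof}[Proof of Lemma \ref{lm:simplex}]
Every affine function on $\Delta_n$ has the form $s\mapsto\sum_i a_is_i$.
Subtract $g(q)$ from $g$ and use $s_i-q_i$, $i<n$, as coordinates. It is then
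enough to prove the following: if $U\subset\mathbb R^m$ is a convex
neighbourhood of $0$, and $G:U\to\mathbb R$ is convex with $G(0)=0$, then some
linear function lies below $G$ on $U$.

This is trivial for $m=0$. For $m\ge1$, induction gives a linear $\ell$ on
$\mathbb R^{m-1}$ with $\ell(u)\le G(u,0)$ whenever $(u,0)\in U$. Let
$(u,\alpha)$ and $(v,-\beta)$ be points of $U$ with $\alpha,\beta>0$. Their
convex combination with weights $\beta/(\alpha+\beta)$ and
$\alpha/(\alpha+\beta)$ has last coordinate $0$. Hence
$\beta\ell(u)+\alpha\ell(v)\le\beta G(u,\alpha)+\alpha G(v,-\beta)$, that is,
\[
 \frac{\ell(v)-G(v,-\beta)}{\beta}\le\frac{G(u,\alpha)-\ell(u)}{\alpha}.
\]
Points of both kinds exist, so some real $c$ lies between the supremum of the
left side and the infimum of the right side. The linear function
$(u,t)\mapsto\ell(u)+ct$ lies below $G$ on $U$.
\end{proof}

\end{document}
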